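# TRACTABLE CONVEX RELAXATIONS BEYOND THE REACH OF LAGRANGIAN RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian bound for a quadratically constrained quadratic program (QQP) can often be improved by adding variables and redundant constraints. Anstreicher and Wolkowicz conjectured that, with a suitable formulation, no tractable relaxation does better. We disprove the conjecture for formulations that are chosen independently of the objective. Without this restriction it holds trivially.

For each $0<\varepsilon<1/2$ and infinitely many $N$, we give a 0–1 maximization problem in $N$ variables that is solvable exactly in polynomial time for every linear objective. Nevertheless, each Lagrangian or semidefinite relaxation of size at most $2^{N^\varepsilon}$ overestimates its value by a factor $\Omega(N^{1/4-\varepsilon/2}/\log N)$ for some nonnegative objective.

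We also construct a polynomial-time convex relaxation of the max-cut problem on $n$ vertices that is at least as strong as the usual semidefinite one. There are absolute constants $\alpha,\eta>0$ such that, for large $n$, it improves on each semidefinite relaxation of size at most $2^{n^\alpha}$ by a factor $1+\eta$ on some graph with nonnegative weights.

**Key words.** Lagrangian relaxations, redundant constraints, semidefinite extended formulations, list decoding, max-cut problems

**AMS subject classifications.** 90C20, 90C22, 90C27, 68Q17, 94B35

## 1. Introduction

The Lagrangian dual of a nonconvex QQP depends on how the constraints are written. Anstreicher and Wolkowicz [1] showed that the duality gap for minimizing $\operatorname{tr}AXBX^T$ subject to $XX^T=I$, with $A,B$ symmetric, disappears when the redundant constraint $X^TX=I$ is added. Known eigenvalue bounds for quadratic assignment and graph partitioning thereby became Lagrangian bounds, as several bounds for max-cut had before. On this evidence they conjectured that a well-chosen Lagrangian relaxation is the strongest of all tractable relaxations of a QQP.

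The conjecture needs one convention. If constraints may depend on the objective, then any tractable bound can be imposed as a redundant constraint, and there is nothing to prove. We therefore require the formulation to be independent of the objective, as it is in each of the applications just mentioned. Only its size is otherwise restricted, and the multipliers are optimized separately for each objective.

Hardness results, such as the NP-hardness of the problem of [1] with an added linear term [9], do not decide the conjecture. Nor do lower bounds on the size of semidefinite programming (SDP) relaxations of NP-hard problems by themselves. Such bounds were proved by Lee, Raghavendra, and Steurer [17], and exponential bounds for approximation appear in [16, 22]. A counterexample also needs a tractable method that succeeds where all small SDPs fail.

The closest result of that kind known to us is the exponential lower bound for exact semidefinite formulations of the perfect matching polytope [19], which follows the linear case [21]. It shows that SDPs can miss an exact value that is computable in polynomial time. However, maximum weight matching is approximated within any fixed ratio greater than one by a polynomial-size linear program, obtained by keeping the constraints for small odd sets. It could thus still be true that Lagrangian relaxation captures every tractable bound for a maximization problem with nonnegative weights, up to a small relative error.

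We show that this is false. Theorem 4.3 gives a down-closed 0–1 polytope with exact polynomial-time optimization for which every SDP relaxation of size at most $2^{N^\varepsilon}$ loses a polynomial factor. This separates tractable convex optimization from SDP in the way that Braun, Fiorini, Pokutta, and Steurer [4] separated SDP from linear programming. Theorem 5.3 gives a constant-factor separation for max-cut with nonnegative weights, where the guarantee of Goemans and Williamson [11] rules out anything larger than a constant.

Both examples come from Reed–Solomon codes. These codes look random on small sets of coordinates, yet they can be decoded efficiently. Holmgren and Wein [15] and Buhai, Hsieh, Jain, and Kothari [6] used this contrast to defeat low-degree polynomial tests. We build the decoder into a convex set, and we prove that a small SDP behaves like a low-degree test on suitable random objectives. Bounded independence is also the basis of the lower bounds in [22]. Our lower bound is proved in full, but we have not compared its steps with those of the recent preprints [16, 19, 22], and some may have counterparts there. The results we claim as new are the two separations.

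**1.1. Outline.** Section 2 collects known results, mostly with short proofs. Section 3 contains the general lower bound. We apply it to a tractable 0–1 problem in section 4 and to max-cut in section 5. Section 6 lists some open questions.

**1.2. Notation.** We write $\mathcal P_r$ for the cone of real positive semidefinite $r\times r$ matrices, $\preceq$ for the Löwner order, and $|\cdot|$ for the Euclidean or Frobenius norm. Logarithms written $\log$ have base 2. Random choices from finite sets are uniform.

Let $\Sigma$ be a set of $q\ge2$ symbols. For a vector- or matrix-valued function $f$ on $\Sigma^m$, put $\|f\|_s=(\mathbb E|f|^s)^{1/s}$. Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of the real functions on $\Sigma$. Then
$$f(u)=\sum_\nu \hat f(\nu)\prod_{i=1}^m\chi_{\nu_i}(u_i).$$
Let $\#\nu$ be the number of nonzero entries of $\nu$. The sum of the terms with $\#\nu=j$ is denoted $f_j$, and $f_{\le d}=f_0+\dots+f_d$. We say that $f$ has *degree* at most $d$ if $f=f_{\le d}$. Equivalently, $f$ is a sum of functions of at most $d$ coordinates each.

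A set $C\subseteq\Sigma^m$ is *$k$-wise uniform* if any $k$ coordinates of a random $c\in C$ are independent and uniform. A function of degree at most $k$ then has the same mean on $C$ as on $\Sigma^m$.

## 2. Some known results

**2.1. Lagrangian and semidefinite relaxations.** Consider maximizing $w^Ty$ over a finite set $\mathcal Y$. A *formulation* of $\mathcal Y$ consists of a map $y(v)$ and constraint functions $Q_j(v)$, all of degree at most two and independent of $w$, such that each point of $\mathcal Y$ equals $y(v)$ for some feasible point of
$$\mathrm{QQP}\qquad \max\ w^Ty(v)\quad\text{s.t.}\quad Q_j(v)\le0\ \ (\text{or}=0)\quad\text{for all } j.$$
Its *size* $r$ is one plus the number of variables and constraints. Its Lagrangian bound is
$$\mathrm{DQQP}\qquad \inf_\lambda\ \sup_v\ \Big(w^Ty(v)-\sum_j\lambda_jQ_j(v)\Big),$$
with $\lambda_j\ge0$ for the inequalities. Auxiliary variables, redundant constraints, and quadratic matrix equations are all allowed.

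An *SDP set of size $r$* is a set $K=\pi(\mathcal L\cap\mathcal P_r)$, where $\mathcal L$ is an affine space and $\pi$ is an affine map. It is an *SDP relaxation* of $\mathcal Y$ if $K\supseteq\mathcal Y$. Imposing a linear inequality on $K$ raises the size by at most one, and equations cost nothing.

Replace $\binom1v\binom1v^T$ in QQP by a positive semidefinite matrix with first entry 1, and add slack variables. This gives an SDP relaxation $K$ of size at most $r$. By weak duality, the value of DQQP is at least $\sup_{y\in K}w^Ty$. It therefore suffices to prove lower bounds for SDP relaxations.

We use the factorization theorem of [12], with a rescaling of the kind introduced in [5].

**PROPOSITION 2.1.** *Let $K$ be an SDP set of size $r$. Let $y(c)$ be finitely many points of $K$, and let $s_h$ be finitely many affine functions that are nonnegative on $K$ and satisfy $s_h(y(c))\le m$. Then there are $F(c),G(h)\in\mathcal P_{r+1}$ with*
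$$s_h(y(c))=\operatorname{tr}F(c)G(h),\qquad \operatorname{tr}G(h)\le1,\qquad \operatorname{tr}F(c)\le(r+1)m.$$

*Proof.* After passing to a face of $\mathcal P_r$, we may assume that $\mathcal L$ contains a positive definite matrix. SDP duality gives $G_h\succeq0$ and $\lambda_h\ge0$ with $s_h(\pi(Z))=\operatorname{tr}ZG_h+\lambda_h$ on $\mathcal L$. Choose $Z_c\succeq 0$ in $\mathcal L$ with $\pi(Z_c)=y(c)$, and put $F(c)=Z_c\oplus1$ and $G(h)=G_h\oplus\lambda_h$.

If every $G(h)$ is zero, replace $F$ by zero. Otherwise compress all the matrices to the range of $\sum_hG(h)$. Let $\bar G$ maximize the determinant on the convex hull of the $G(h)$. Applying a congruence to $G$ and the contragredient one to $F$, we may assume $\bar G=I$. The first-order optimality condition gives $\operatorname{tr}G(h)\le r+1$, and $\operatorname{tr}F(c)=\operatorname{tr}F(c)\bar G\le m$. Now divide $G$ by $r+1$, multiply $F$ by $r+1$, and pad with zeros. ☐

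**2.2. Matrix entropy.** Fix $1<p<2$. For a random positive semidefinite matrix $V$ with finitely many values, define
$$\operatorname{Ent}(V)=\mathbb E\operatorname{tr}V^p-\operatorname{tr}(\mathbb EV)^p.$$
The next lemma is a form of the subadditivity theorem of Chen and Tropp [8].

**LEMMA 2.2.** *If $V$ is a function of independent variables $L_1,\dots,L_\ell$, then $\sum_j\operatorname{Ent}(\mathbb E[V\mid L_j])\le\operatorname{Ent}(V)$.*

*Proof.* By continuity we may assume $V\succ0$. The second derivative of $\operatorname{tr}X^p$ in the direction $\Delta$ is
$$p(p-1)\int_0^1\operatorname{vec}(\Delta)^T\big(\tau X\otimes I+(1-\tau)I\otimes X\big)^{p-2}\operatorname{vec}(\Delta)\,d\tau .$$
The function $a^{p-2}$ is a positive multiple of $\int_0^\infty s^{p-2}(a+s)^{-1}ds$, and $z^TA^{-1}z$ is jointly convex in $z$ and $A\succ0$. Hence this derivative is jointly convex in $(X,\Delta)$. By Taylor's formula with integral remainder,
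$$B(X,Y)=\operatorname{tr}X^p-\operatorname{tr}Y^p-p\operatorname{tr}Y^{p-1}(X-Y) \tag{2.1}$$
is jointly convex. Put $V^{(j)}=\mathbb E[V\mid L_1,\dots,L_j]$. Telescoping, and then applying Jensen's inequality conditionally on $L_j$, gives
$$\operatorname{Ent}(V)=\sum_j\mathbb E\,B(V^{(j)},V^{(j-1)})\ge\sum_j\mathbb E\,B(\mathbb E[V\mid L_j],\mathbb EV)=\sum_j\operatorname{Ent}(\mathbb E[V\mid L_j]).\qquad ☐$$

**2.3. Homogeneous parts.** The following estimate goes back to Bourgain [3]; see also [18, Chapter 10]. It is essential for us that the constant does not depend on $q$.

**LEMMA 2.3.** *There is an absolute constant $b\ge1$ such that $\|f_j\|_6\le b^j\|f\|_6$ for every function $f$ from $\Sigma^m$ to a Euclidean space.*

*Proof.* Work in the complexification, regarded as a real Euclidean space. The second derivative of $|v|^6$ in the direction $x$ lies between $6|v|^4|x|^2$ and $30|v|^4|x|^2$. Let $\varrho(a,x)$ be the remainder after the linear term in the expansion of $|a+x|^6$ about $a$. Then
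$$15(|a|+|x|)^4|x|^2\ \ge\ \varrho(a,x)\ \ge\ 6|x|^2\int_0^1(1-\tau)(|a|-\tau|x|)^4d\tau .$$
By homogeneity and compactness, the integral is at least a positive constant times $(|a|+|x|)^4$. So there is $b\ge1$ with $\varrho(a,\zeta x)\le\varrho(a,x)$ for all complex $\zeta$ of modulus $1/b$.

It follows that $\mathbb E|a+\zeta X|^6\le\mathbb E|a+X|^6$ whenever $\mathbb EX=0$. Applying this in each coordinate in turn gives $\|\sum_j\zeta^jf_j\|_6\le\|f\|_6$. Multiply the sum by $\zeta^{-j}$ and average over the circle. ☐

**2.4. List decoding.** We need the weighted decoder of Guruswami and Sudan [14].

**LEMMA 2.4.** *Let $q$ be prime, $1\le k\le q$, and $t=\lceil\sqrt{2kq}\,\rceil+1$. Let $w'(x,\sigma)\ge0$ be rational weights on $\mathbb F_q^2$ with $\sum_\sigma w'(x,\sigma)\le1$ for every $x$. Then all polynomials $f$ of degree less than $k$ with $\sum_xw'(x,f(x))>t$ can be listed deterministically in time polynomial in $q$ and the length of $w'$.*

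*Proof.* Put $\mu(x,\sigma)=\lfloor qw'(x,\sigma)\rfloor$ and $\Delta=q(t-1)$. Requiring a bivariate polynomial to vanish with multiplicity $\mu(x,\sigma)$ at every $(x,\sigma)$ imposes at most $\sum\mu^2\le q^3$ linear conditions. There are more than $\Delta^2/(2k)\ge q^3$ monomials $X^iY^j$ with $i+kj\le\Delta$. We can therefore compute a nonzero combination $J(X,Y)$ of them that meets the conditions.

If $f$ is as in the statement, then $\sum_x\mu(x,f(x))>\Delta$. The polynomial $J(X,f(X))$ has degree at most $\Delta$ and more than $\Delta$ zeros counted with multiplicity, so it vanishes. Thus $Y-f(X)$ divides $J$. There are at most $\Delta$ such factors. The algorithm of [20] finds them in time polynomial in $q$, using exhaustive search for roots in $\mathbb F_q$. ☐

**2.5. Assignment testers.** The following version of the PCP theorem is used only in section 5. It is due to Dinur [10, section 9], building on [2]. We have encoded her constant-size alphabet in bits.

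**THEOREM 2.5.** *There are absolute constants $\kappa_1$ and $0<\rho\le1$ and a polynomial-time algorithm with the following property. Given a satisfiable Boolean circuit with input $\xi$, it outputs a nonempty list of Boolean constraints, each involving at most $\kappa_1$ of the bits of $\xi$ and of some auxiliary bits, such that:*

1. *if the circuit accepts $\xi$, some choice of the auxiliary bits satisfies all the constraints;*
2. *if $\xi$ has relative Hamming distance at least $s$ from every accepted input, every choice violates at least a fraction $\rho s$ of them.*

## 3. Duality gaps that redundant constraints cannot close

A *list* is a tuple $L\in\Sigma^\ell$, and $\sigma\in L$ means that $\sigma$ is one of its entries. To *plant* $\sigma$, choose a random list and overwrite a random one of its $\ell$ entries by $\sigma$. For a function $G$ of $m$ lists $h=(h_1,\dots,h_m)$, define
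$$(\mathcal TG)(u)=\mathbb E\,G(h),\qquad u\in\Sigma^m,$$
where the $h_i$ are obtained independently by planting $u_i$. Planting a random symbol gives a uniform list, so $\mathcal TG$ and $G$ have the same mean.

We will show that if $G$ is positive semidefinite, then $\mathcal TG$ is very close to a square of low degree. We start with a single list.

**LEMMA 3.1.** *Let $1<p<2$, $\theta\ge1$, and $\ell\ge\theta^2p/(p-1)$. For $V:\Sigma^\ell\to\mathcal P_r$, put $U(\sigma)=((\mathcal TV)(\sigma))^{1/2}$. Then*
$$\operatorname{tr}\Big(\hat U(0)^2+\theta\sum_{a\ge1}\hat U(a)^2\Big)^p\le\mathbb E\operatorname{tr}V^p .$$

*Proof.* Let $\bar V=\mathbb EV=\mathbb EU^2$ and $\Gamma=\sum_{a\ge1}\hat U(a)^2=\bar V-(\mathbb EU)^2$. The matrix in parentheses is $Y=\bar V+(\theta-1)\Gamma$. Since $0\preceq\Gamma\preceq\bar V$, we have $Y\preceq\theta\bar V$. Convexity of $\operatorname{tr}X^p$ and operator monotonicity of $X^{p-1}$ give
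$$\operatorname{tr}Y^p-\operatorname{tr}\bar V^p\le p(\theta-1)\operatorname{tr}Y^{p-1}\Gamma\le p\theta^2\operatorname{tr}\bar V^{p-1}\Gamma. \tag{3.1}$$

For scalars $x,y\ge0$ we claim that
$$x^p-y^p-py^{p-1}(x-y)\ge(p-1)\,y^{p-1}(\sqrt x-\sqrt y)^2. \tag{3.2}$$
By homogeneity and continuity, take $y=1$ and $x>0$. Since $x^{p-1}\ge1+(p-1)\ln x$, the left side is at least $(p-1)(x\ln x-x+1)$. Now use $\ln x\ge2(1-x^{-1/2})$.

Let $U(\sigma)^2$ and $\bar V$ have orthonormal eigenvectors $e_i$ and $e'_j$, with eigenvalues $x_i$ and $y_j$. Multiply (3.2) for $(x_i,y_j)$ by $(e_i^Te'_j)^2$ and sum. With $B$ as in (2.1), the result is
$$B(U(\sigma)^2,\bar V)\ge(p-1)\operatorname{tr}\bar V^{p-1}\big(U(\sigma)-\bar V^{1/2}\big)^2 .$$
Average over $\sigma$, noting that $\mathbb E(U-\bar V^{1/2})^2=\Gamma+(\mathbb EU-\bar V^{1/2})^2\succeq\Gamma$. This yields
$$(p-1)\operatorname{tr}\bar V^{p-1}\Gamma\le\operatorname{Ent}(\mathcal TV). \tag{3.3}$$

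Finally, $(\mathcal TV)(\sigma)=\frac1\ell\sum_j\mathbb E[V\mid L_j=\sigma]$. Convexity of $\operatorname{tr}X^p$ and Lemma 2.2 show that $\operatorname{Ent}(\mathcal TV)\le\operatorname{Ent}(V)/\ell$. Together with (3.1) and (3.3), this gives $\operatorname{tr}Y^p-\operatorname{tr}\bar V^p\le\operatorname{Ent}(V)$, as required. ☐

The condition on $\ell$ does not involve $r$. We can therefore take square roots one coordinate at a time and let the matrices grow.

**PROPOSITION 3.2.** *Let $p,\theta,\ell$ be as in Lemma 3.1. For every $G:(\Sigma^\ell)^m\to\mathcal P_r$ there is a matrix function $\Psi$ on $\Sigma^m$, with $r$ rows, such that $\Psi\Psi^T=\mathcal TG$ and*
$$\operatorname{tr}M(\Psi)^p\le\mathbb E\operatorname{tr}G^p,\qquad\text{where}\quad M(\Psi)=\sum_\nu\theta^{\#\nu}\hat\Psi(\nu)^T\hat\Psi(\nu).$$

*Proof.* We use induction on $m$, for all $r$ at once. For $m=0$ take $\Psi=G^{1/2}$.

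For $m\ge1$ write $h=(h_1,h')$. Let $U_{h'}$ be the square root in Lemma 3.1 for $V=G(\cdot,h')$. Put $\theta_0=1$ and $\theta_a=\theta$ for $a\ge1$. Let $Z(h')$ be the $qr\times r$ matrix with blocks $\theta_a^{1/2}\hat U_{h'}(a)$, and let $\Lambda(\sigma)$ be the $r\times qr$ matrix with blocks $\theta_a^{-1/2}\chi_a(\sigma)I$. Then $\Lambda(\sigma)Z(h')=U_{h'}(\sigma)$.

Define $G'(h')=Z(h')Z(h')^T\in\mathcal P_{qr}$. The matrices $ZZ^T$ and $Z^TZ$ have the same nonzero eigenvalues, so Lemma 3.1 gives $\mathbb E\operatorname{tr}(G')^p\le\mathbb E\operatorname{tr}G^p$. Let $\Psi'$ be the factor that the induction hypothesis provides for $G'$, and set
$$\Psi(\sigma,u')=\Lambda(\sigma)\Psi'(u').$$
With $h'$ obtained by planting $u'$, we have
$$\Psi(\sigma,u')\Psi(\sigma,u')^T=\mathbb E\,\Lambda(\sigma)G'(h')\Lambda(\sigma)^T=\mathbb E\,U_{h'}(\sigma)^2=(\mathcal TG)(\sigma,u').$$
Moreover, $\hat\Psi(a,\nu')$ is $\theta_a^{-1/2}$ times the $a$th block of rows of $\hat\Psi'(\nu')$. Hence $M(\Psi)=M(\Psi')$, which completes the induction. ☐

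From now on $\theta=2^9b^6$, with $b$ from Lemma 2.3, and $\kappa_0=\theta^2$.

**THEOREM 3.3.** *Let $N=mq\ge5$ and $\ell\ge\kappa_0\log N$. Suppose that $G:(\Sigma^\ell)^m\to\mathcal P_r$ satisfies $\operatorname{tr}G\le1$ everywhere. Then for each integer $d\ge0$ there is a matrix function $\Phi$ of degree at most $d$ with*
$$\|\mathcal TG-\Phi\Phi^T\|_2\le3r^{1/8}2^{-d}.$$

*Proof.* Choose $p\in(1,2)$ with $p/(p-1)=\log N$, and take $\Psi$ from Proposition 3.2. Then $\operatorname{tr}M(\Psi)^p\le1$, and $|\Psi(u)|^2=\operatorname{tr}(\mathcal TG)(u)\le1$ for all $u$.

The matrix $H_j=\sum_{\#\nu=j}\hat\Psi(\nu)^T\hat\Psi(\nu)$ has rank at most $rN^j$, and $\theta^jH_j\preceq M(\Psi)$. Hölder's inequality for its eigenvalues gives
$$\|\Psi_j\|_2^2=\operatorname{tr}H_j\le(rN^j)^{1/\log N}\theta^{-j}\le r(2/\theta)^j .$$
By Lemma 2.3, $\|\Psi_j\|_6\le b^j$. A second use of Hölder's inequality gives
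$$\|\Psi_j\|_4\le\|\Psi_j\|_2^{1/4}\|\Psi_j\|_6^{3/4}\le r^{1/8}2^{-j}.$$
Thus $R=\Psi-\Psi_{\le d}$ satisfies $\|R\|_4\le s:=r^{1/8}2^{-d}$.

If $s>1$, take $\Phi=0$. Otherwise take $\Phi=\Psi_{\le d}$. Then $\mathcal TG-\Phi\Phi^T=\Psi R^T+R\Psi^T-RR^T$, whose norm is at most $2s+s^2\le3s$. ☐

We can now prove the general lower bound. Informally, a small SDP cannot exclude that some word of $C$ meets all of $m$ random lists.

**THEOREM 3.4.** *Let $C\subseteq\Sigma^m$ be $k$-wise uniform, where $4\le k\le m$, and let $\ell\ge\kappa_0\log(mq)$. Let $K$ be an SDP set of size $r$ containing points $y(c)$, $c\in C$. For each $i\le m$ and each list $L$, let $\omega_{i,L}$ be an affine function such that*

1. *$\omega_{i,L}\le1$ on $K$;*
2. *$\omega_{i,L}(y(c))\ge0$ for all $c\in C$, and $\omega_{i,L}(y(c))=1$ if $c_i\in L$.*

*Put $\beta(h)=\sup_{y\in K}\sum_i\omega_{i,h_i}(y)$. Then, for independent uniform lists $h_1,\dots,h_m$,*
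$$\mathbb E\,\beta(h)\ge m-6m(r+1)^{9/8}2^{-k/4}.$$

*Proof.* Proposition 2.1 applies to $s_h=\beta(h)-\sum_i\omega_{i,h_i}$ and gives factors $F(c),G(h)$. Fix $c$ and apply $\mathcal T$ to the factorization:
$$\operatorname{tr}F(c)(\mathcal TG)(u)=(\mathcal T\beta)(u)-\sum_i\bar\omega_i(c,u_i).$$
Here $\bar\omega_i(c,\sigma)$ is the mean of $\omega_{i,L}(y(c))$ when $\sigma$ is planted in $L$. In particular $\bar\omega_i(c,c_i)=1$.

Let $d=\lfloor k/4\rfloor\ge1$. The last sum has degree at most one in $u$. Truncating at degree $2d$ in $u$, and then setting $u=c$, therefore gives
$$\operatorname{tr}F(c)(\mathcal TG)_{\le2d}(c)=(\mathcal T\beta)_{\le2d}(c)-m. \tag{3.4}$$
By $k$-wise uniformity, the right side has mean $\mathbb E\beta-m$ on $C$.

Take $\Phi$ from Theorem 3.3. Since $\Phi\Phi^T$ has degree at most $2d$,
$$(\mathcal TG)_{\le2d}=\Phi\Phi^T+D,\qquad D=(\mathcal TG-\Phi\Phi^T)_{\le2d}.$$
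Truncation is an orthogonal projection, so $\|D\|_2\le3(r+1)^{1/8}2^{-d}$. The function $|D|^2$ has degree at most $4d\le k$, so its mean on $C$ is $\|D\|_2^2$.

Now $\operatorname{tr}F(c)\Phi(c)\Phi(c)^T\ge0$ and $|F(c)|\le\operatorname{tr}F(c)\le(r+1)m$. Hence the left side of (3.4) has mean at least $-3m(r+1)^{9/8}2^{-d}$ on $C$. The result follows from $2^{-d}\le2\cdot2^{-k/4}$. ☐

## 4. A tractable problem with a polynomial duality gap

**4.1. The problem and its solution.** Let $q$ be prime, $N=q^2$, and $k\ge1$. Put $t=\lceil\sqrt{2kq}\,\rceil+1$, and assume $t\le q$. A *column* of $\mathbb F_q^2$ is a set $\{x\}\times\mathbb F_q$. Call a subset of $\mathbb F_q^2$ *admissible* if it is contained either

- in the graph of a polynomial of degree less than $k$, or
- in a union of $t$ columns.

Let $\mathcal Y\subseteq\{0,1\}^N$ consist of the incidence vectors of the admissible sets, and let $P=\operatorname{conv}\mathcal Y$. We consider
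$$\mathrm{RS}\qquad \mu^*(w):=\max\ w^Ty\quad\text{s.t.}\quad y\in\mathcal Y .$$
The columns are included so that a polynomial can be the better choice only when it is decodable.

**PROPOSITION 4.1.** *For every rational $w$, problem RS can be solved exactly in deterministic polynomial time.*

*Proof.* Subsets of admissible sets are admissible, so we may replace $w$ by its positive part. Let $s_x=\sum_\sigma w(x,\sigma)$, and let $s$ be the $t$th largest of these sums. The best union of $t$ columns has weight
$$\mu_0=ts+\sum_x(s_x-s)_+ .$$
If $s=0$, this is the total weight and is optimal.

Otherwise put $w'(x,\sigma)=w(x,\sigma)/\max(s_x,s)$. Its column sums are at most 1, and $w(x,\sigma)\le s\,w'(x,\sigma)+(s_x-s)_+$. Thus a polynomial $f$ whose graph has weight greater than $\mu_0$ satisfies $\sum_xw'(x,f(x))>t$. Lemma 2.4 lists all such $f$, and we compare their weights with $\mu_0$. ☐

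In particular, membership in $\mathcal Y$ is decided by a Boolean circuit of polynomial size. Writing its gates as quadratic equations in 0–1 variables expresses RS exactly as a QQP of polynomial size. The polytope $P$ is a tractable convex relaxation of this QQP with no gap.

**4.2. The duality gap.** Fix $0<\varepsilon<1/2$, and set
$$k=\lceil5N^\varepsilon\rceil,\qquad \ell=\lceil\kappa_0\log N\rceil .$$
Then $k\le t\le q$ for large $q$. Let $C\subseteq\mathbb F_q^{\,q}$ be the set of value tables of the polynomials of degree less than $k$. It is $k$-wise uniform, by interpolation. For lists $h=(h_x)_{x\in\mathbb F_q}$, let $w^h(x,\sigma)$ equal 1 if $\sigma\in h_x$ and 0 otherwise.

**LEMMA 4.2.** *Fix $\kappa>0$. For all sufficiently large primes $q$, each of the following holds with probability at least $1-1/q$ for random $h$.*

(a) *$\mu^*(w^h)\le t\ell$.*

(b) *$\beta(h)\ge q-1$, for any given data satisfying the hypotheses of Theorem 3.4 with this $C$ and with $r\le2^{N^\varepsilon}+q^\kappa$.*

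*Proof.* (a) A union of $t$ columns has weight at most $t\ell$. A fixed graph has weight at least $t\ell$ with probability at most
$$\binom q{t\ell}(\ell/q)^{t\ell}\le(3/t)^{t\ell}\le2^{-t\ell}\le q^{-2t}.$$
There are $q^k\le q^t$ graphs, and the union bound applies.

(b) For large $q$ we have $r+1\le2\cdot2^{k/5}$. By Theorem 3.4, the nonnegative variable $q-\beta(h)$ has mean at most $14q\,2^{-k/40}\le1/q$. Apply Markov's inequality. ☐

**THEOREM 4.3.** *Fix $0<\varepsilon<1/2$, let $q$ be a sufficiently large prime, and take $N=q^2$ and $k=\lceil5N^\varepsilon\rceil$. Then RS is solvable in polynomial time. However, for every SDP relaxation $K$ of $\mathcal Y$ of size at most $2^{N^\varepsilon}$, the random 0–1 objective $w^h$ satisfies*
$$\frac{\sup_{y\in K}(w^h)^Ty}{\mu^*(w^h)}\ \ge\ \frac{q-1}{t\ell}\ =\ \Omega\!\left(\frac{N^{1/4-\varepsilon/2}}{\log N}\right)$$
*with probability at least $1-2/q$. The same holds for the Lagrangian bound of every formulation of $\mathcal Y$ of that size.*

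*Proof.* Tractability is Proposition 4.1. Add to $K$ the constraints $y\ge0$ and $\sum_\sigma y(x,\sigma)=1$ for all $x$. This cannot increase the supremum, and it raises the size by at most $q^2$. The new set still contains the incidence vector $y(c)$ of the graph of each $c\in C$.

The functions $\omega_{x,L}(y)=\sum_{\sigma\in L}y(x,\sigma)$, with each symbol counted once, satisfy the hypotheses of Theorem 3.4 on this set. Also $\sum_x\omega_{x,h_x}(y)=(w^h)^Ty$. Lemma 4.2 now gives the inequality, and $t=O(N^{1/4+\varepsilon/2})$. The last assertion follows from section 2.1. ☐

The size threshold is nearly sharp. The convex hull of the admissible sets of the second kind has a linear description with $O(N)$ variables and constraints. Adding one variable for each of the $q^k$ graphs gives an exact linear formulation of $P$ of size $2^{O(N^\varepsilon\log N)}$.

The theorem can also be read as a statement about norms. Applying $\mu^*$ to the entrywise absolute value of $w$ defines a norm on $\mathbb R^N$ that is computable exactly in polynomial time. Any norm whose dual unit ball is an SDP set of size at most $2^{N^\varepsilon}$ has distortion $\Omega(N^{1/4-\varepsilon/2}/\log N)$ relative to it.

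## 5. A stronger relaxation for max-cut

For a cut of the complete graph on $n$ vertices, let $\delta_{uv}$ equal 1 if $u$ and $v$ are separated and 0 otherwise. The max-cut problem is
$$\mathrm{MC}\qquad\max\ W^T\delta\quad\text{s.t.}\quad\delta\text{ is a cut vector},$$
where $W\ge0$. The usual SDP relaxation is the set $\mathcal E_n$ of vectors $\delta$ for which the matrix with unit diagonal and off-diagonal entries $1-2\delta_{uv}$ is positive semidefinite. We will strengthen $\mathcal E_n$ using the polytope $P$.

Distinguish a vertex $0$. A cut then assigns the bit $\xi_v=\delta_{0v}$ to every other vertex $v$. We first record a standard gadget.

**LEMMA 5.1.** *Let $\varphi$ be a 0–1 valued function of at most $\kappa_1$ bits. There is a graph with nonnegative rational weights, on the vertex $0$, the vertices for these bits, and some private vertices, whose cut weight maximized over the private vertices equals $\lambda_\varphi+\varphi(\xi)$. The size of the graph and the number $\lambda_\varphi\ge0$ are bounded by an absolute constant $\kappa_2$.*

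*Proof.* With $\operatorname{dist}$ denoting Hamming distance,
$$\varphi(\xi)=\sum_{a:\,\varphi(a)=1}\ \max_{z_a\in\{0,1\}}z_a\big(1-\operatorname{dist}(\xi,a)\big).$$
Give each $z_a$ a private vertex. The sum being maximized is a quadratic polynomial in the bits with no constant term. Since $\xi_v=\delta_{0v}$ and $\xi_u\xi_v=(\delta_{0u}+\delta_{0v}-\delta_{uv})/2$, it is a linear function of $\delta$.

Replace each term $-s\delta_{uv}$ with $s>0$ by a path from $u$ to $v$ through a new private vertex, with both edges of weight $s$. The best contribution of this path is $2s-s\delta_{uv}$. There are only finitely many functions $\varphi$, which gives the bound. ☐

**5.1. The relaxation.** Use the notation of section 4 with $\varepsilon=1/4$. For large $q$ we then have $k\le q/2$ and $t\ell\le q/4$.

There are $q^\ell$ lists, too many to give each its own gadget, so we hash them. Let $g$ range over the maps
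$$g(\sigma)=((a\sigma+a')\bmod q)\bmod4\ell,\qquad a,a'\in\mathbb F_q,\quad a\ne0 .$$
Each is onto $\{0,\dots,4\ell-1\}$. For random $(a,a')$, two distinct symbols collide with probability at most $1/(4\ell)$ [7]. Consequently,
$$\Pr_g\,[\,g(\sigma)\in g(L)\,]\le\tfrac14\qquad\text{if }\sigma\notin L. \tag{5.1}$$
A *test* is a triple $\tau=(x,g,S)$ with $x\in\mathbb F_q$ and $\emptyset\ne S\subseteq\{0,\dots,4\ell-1\}$. A word $c\in C$ *passes* it if $g(c_x)\in S$. Every test is passed by some constant word. Since $\ell=O(\log q)$, the number of tests is polynomial in $q$.

Encode $c\in C$ as a binary string $\operatorname{Enc}(c)$ by writing each $c_x$ with $\lceil\log q\rceil$ bits and recording the parities of all subsets of these bits. The length is at most $2q^2$. Distinct words have encodings at relative distance at least $(1-k/q)/2\ge1/4$.

For each test $\tau$, apply Theorem 2.5 to a polynomial-size circuit that accepts exactly the encodings of the words that pass $\tau$. All tests share the input bits $\xi$, and each has its own auxiliary bits. Create a vertex for every bit, and attach a gadget from Lemma 5.1 for every constraint.

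The numbers of vertices and of tests are at most $q^{\kappa_3}$, for an absolute integer constant $\kappa_3$. Given a large $n$, we take $q$ to be the largest prime with $q^{\kappa_3}\le n$, and add isolated vertices to reach $n$.

Let $W_\tau\ge0$ and $\lambda_\tau\in[0,\kappa_2]$ be the averages of the weight vectors and of the constants $\lambda_\varphi$ over the constraints for $\tau$. Put
$$A_\tau(\delta)=W_\tau^T\delta-\lambda_\tau .$$
For a cut, $A_\tau(\delta)$ is at most the fraction of the constraints for $\tau$ that its bits satisfy. Equality holds for all $\tau$ at once when the private vertices are placed optimally.

With $\gamma=\rho/8$, let $\mathcal R_n$ be the set of $\delta$ for which some $z$ satisfies
$$\mathrm{MCRS}\qquad
\begin{aligned}
&\delta\in\mathcal E_n,\qquad z\in P,\qquad \sum_\sigma z(x,\sigma)=1\quad\text{for all }x,\\
&A_\tau(\delta)\le1-\gamma+\gamma\sum_{\sigma:\,g(\sigma)\in S}z(x,\sigma)\qquad\text{for all }\tau=(x,g,S).
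\end{aligned}$$

**PROPOSITION 5.2.** *The convex set $\mathcal R_n\subseteq\mathcal E_n$ contains every cut vector. The maximum of a rational linear function over $\mathcal R_n$ can be computed within $2^{-j}$ in time polynomial in $n$, $j$, and the length of the function.*

*Proof.* Given a cut with input bits $\xi$, choose $c\in C$ with $\operatorname{Enc}(c)$ nearest to $\xi$, and let $z$ be the incidence vector of the graph of $c$. If $c$ passes $\tau$, the inequality for $\tau$ reads $A_\tau(\delta)\le1$, which holds. If $c$ fails $\tau$, every accepted input encodes a word other than $c$, and so has relative distance at least $1/8$ from $\xi$. Theorem 2.5 then gives $A_\tau(\delta)\le1-\gamma$. Thus the cut lies in $\mathcal R_n$.

For tractability we use the polynomial equivalence of optimization and separation for rational polytopes [13]. Proposition 4.1 gives a separation algorithm for $P$. Replace the condition $\delta\in\mathcal E_n$ in MCRS by the weaker condition $0\le\delta\le1$. We can separate, and hence optimize, over the resulting polytope in $(\delta,z)$. We can therefore optimize, and hence separate, over its projection onto $\delta$.

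The set $\mathcal R_n$ is the intersection of this projection with $\mathcal E_n$, which also has a polynomial-time separation algorithm. It lies in the unit cube and contains the cut polytope. The latter contains a ball of radius $1/n^2$ about $(\frac12,\dots,\frac12)$, as one sees from the probability densities $1+\sum_{u<v}s_{uv}x_ux_v$ on $\{\pm1\}^n$ with $\sum|s_{uv}|\le1$. The ellipsoid method [13] therefore applies. ☐

**5.2. Comparison with semidefinite relaxations.**

**THEOREM 5.3.** *There are absolute constants $\alpha,\eta>0$ such that the following holds for all sufficiently large $n$. For every SDP relaxation $K$ of the cut vectors on $n$ vertices of size at most $2^{n^\alpha}$, there are nonnegative rational weights $W\neq0$ with*
$$\sup_{\delta\in K}W^T\delta\ \ge\ (1+\eta)\max_{\delta\in\mathcal R_n}W^T\delta .$$
*The same holds for the Lagrangian bound of every formulation of MC of that size.*

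*Proof.* Take $\alpha=1/(3\kappa_3)$. By Bertrand's postulate, $n^\alpha\le\sqrt q=N^{1/4}$ for large $n$. Define
$$\omega_{x,L}=\mathbb E_g\,A_{(x,g,g(L))},\qquad W^h=\frac1q\sum_x\mathbb E_g\,W_{(x,g,g(h_x))}\ \ge0 .$$
Then, for some $\lambda^h\in[0,\kappa_2]$ and all $\delta$,
$$(W^h)^T\delta=\lambda^h+\frac1q\sum_x\omega_{x,h_x}(\delta). \tag{5.2}$$

We first bound the value over $K$ from below. Add to $K$ the inequalities $A_\tau\le1$. They hold for all cuts, and there are at most $q^{\kappa_3}$ of them.

For $c\in C$, define a cut vector $y(c)$ as follows. Set $\xi=\operatorname{Enc}(c)$. For each test that $c$ passes, choose auxiliary bits that satisfy all its constraints. Choose the other auxiliary bits arbitrarily, and place the private vertices optimally. Then $A_\tau(y(c))\in[0,1]$, with value 1 whenever $c$ passes $\tau$.

If $c_x\in L$, then $c$ passes $(x,g,g(L))$ for every $g$. The hypotheses of Theorem 3.4 therefore hold. By Lemma 4.2 and (5.2), there is an $h$ for which
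$$\sup_{\delta\in K}(W^h)^T\delta\ge\lambda^h+1-\frac1q\qquad\text{and}\qquad\mu^*(w^h)\le t\ell\le\frac q4. \tag{5.3}$$

Now let $(\delta,z)$ satisfy MCRS. By (5.1), the column sum constraints, and $z\in P$,
$$\sum_{x,\sigma}z(x,\sigma)\Pr_g\,[\,g(\sigma)\in g(h_x)\,]\le(w^h)^Tz+\frac q4\le\frac q2 .$$
Averaging the inequalities of MCRS over the tests $(x,g,g(h_x))$ gives
$$(W^h)^T\delta\le\lambda^h+1-\frac\gamma2. \tag{5.4}$$
For $q\ge4/\gamma$, the bounds in (5.3) and (5.4) differ by at least $\gamma/4$, and the smaller is at most $\kappa_2+1$. The theorem follows with $\eta=\gamma/(4\kappa_2+4)$. ☐

In particular, no choice of polynomially many auxiliary variables and redundant quadratic constraints, whether scalar or matrix, gives a Lagrangian bound for MC that is as good as the bound from $\mathcal R_n$ on all graphs, or even within a factor $1+o(1)$ of it.

## 6. Conclusion

For formulations that do not depend on the objective, Lagrangian relaxation is not the strongest tractable relaxation of a QQP, even approximately. It can lose a polynomial factor on a problem that is solvable in polynomial time, and it loses a constant factor to a tractable convex relaxation on some instances of max-cut.

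The relaxation $\mathcal R_n$ is not meant for computation. The constants $\alpha$ and $\eta$ are very small, and we do not claim that $\mathcal R_n$ improves the worst-case approximation ratio for max-cut.

Several questions remain. By John's theorem, every norm on $\mathbb R^N$ is within a factor $\sqrt N$ of a Euclidean norm, while Theorem 4.3 gives exponents approaching $1/4$. Can a polynomial-time computable norm reach the exponent $1/2$? How large can $\eta$ be? Finally, our examples rely on algebraic decoding, and it would be useful to identify natural classes of relaxations for which the conjecture of [1] is true.
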